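# A Square-Root Law for KL-Private Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the private selection of a nearly best candidate from a finite set $H$, where each individual contributes a score function from a class $\mathcal F$. The exponential mechanism has error linear in $\log|H|$. We work under KL-privacy, a relaxation of differential privacy that bounds the expected privacy loss. We show that the expected error is at most twice the sequential Rademacher complexity of $\mathcal F$ at a horizon proportional to $\log|H|$. For classes with online regret $O(\sqrt T)$, the error is therefore of order $\sqrt{\log|H|}$, without any convexity assumption. This is tight in the worst case.

In particular, under spectral-norm adjacency, a quadratic form can be KL-privately maximized over any closed subset of the unit sphere with error $\widetilde O(\sqrt d)$, in exponential time in general. We obtain standard $(\epsilon,\delta)$-privacy in two restricted settings: users with many i.i.d. samples, and matrices with bounded absolute row sums. The general $(\epsilon,\delta)$ case remains open. A metric version of the law gives random partitions of $n$-point subsets of $L_p$, $2\le p<\infty$, with separation parameter $O(\sqrt{p\log n})$.

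## 1 Introduction

Many private optimization algorithms rest on a single primitive: choosing a candidate with a nearly maximal score. Given a public finite set $H$ and private functions $f_1,\dots,f_n$ from a public class $\mathcal F\subset\mathbb R^H$, the task is

$$\max_{h\in H}\ \theta(h),\qquad \theta=f_1+\dots+f_n. \tag{1}$$

The error of an output $h$ is $\max\theta-\theta(h)$. For scores in $[-1,1]$, the exponential mechanism (McSherry & Talwar, 2007) has error $O(\log|H|/\epsilon)$. This is optimal for unrestricted scores, even under approximate privacy (Steinke & Ullman, 2017).

Anonymous (2027) recently improved private packing and covering semidefinite programs by beating this bound in one instance. There $H$ is the unit sphere, and the scores are $h^\top Ah$ with $\|A\|\le1$ in spectral norm. The exponential mechanism on a net and the Gaussian mechanism on the matrix both have error $\widetilde O(d/\epsilon)$. Their private power iteration has error $\widetilde O(\sqrt d/\epsilon)$.

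Power iteration is specific to the sphere. It does not apply to sign vectors, sparse vectors or product vectors. This raises the question of what is responsible for the square root. We show that, as far as the expected privacy loss is concerned, the geometry of $H$ is not needed. It suffices that the scores can be learned online.

Let $J(p,q)=\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)$. A mechanism is **$\kappa$-KL-private** if its output laws on neighboring inputs satisfy $J\le\kappa^2$. The sequential Rademacher complexity of $\mathcal F$ is

$$\mathcal R_T(\mathcal F)=\sup\ \mathbb E\max_{h\in H}\sum_{t=1}^T\sigma_tf_t(h).$$

Here the $\sigma_t$ are independent uniform signs, and the supremum is over choices of $f_t\in\mathcal F$ that may depend on $\sigma_1,\dots,\sigma_{t-1}$. Up to a factor of two, this is the minimax regret against rewards from $\mathcal F\cup-\mathcal F$ (Rakhlin et al., 2015).

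**Theorem 1.1.** *Let $2\le|H|<\infty$, let $\mathcal F\subset\mathbb R^H$ be bounded, and let $0<\kappa\le1$. There is a $\kappa$-KL-private mechanism for (1) whose expected error on every input is at most*

$$2\,\mathcal R_T(\mathcal F),\qquad T=\left\lceil 4\log|H|/\kappa^2\right\rceil.$$

*In particular, if $\mathcal R_T(\mathcal F)\le G\sqrt T$, the expected error is at most $5G\sqrt{\log|H|}/\kappa$.*

*This is tight up to a constant. For all integers $b,p\ge1$ there is a class with $G=\sqrt b$ and $|H|=2^{bp}$ on which, for $\kappa\le1/10$, every $\kappa$-KL-private mechanism has worst-case expected error $\Omega(G\sqrt{\log|H|}/\kappa)$.*

For quadratic scores the mechanism is explicit.

**Theorem 1.2.** *Let $H$ be any finite set of unit vectors in $\mathbb R^d$, with $d,|H|\ge2$. Call symmetric matrices neighbors if $\|A-A'\|\le S$. There is a $\kappa$-KL-private mechanism, given by a convex program in $|H|$ variables, whose output satisfies*

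$$\mathbb E\,h^\top Ah\ \ge\ \max_{u\in H}u^\top Au-\frac{3S\sqrt{\log d\,\log|H|}}{\kappa}.$$

If a public bound $L\ge\|A\|$ is known, any closed subset of the sphere can be replaced by an $(S/L)$-net. This adds error $2S$ and gives $\log|H|\le d\log(1+2L/S)$, so the total error is $\widetilde O(\sqrt d\,S/\kappa)$. For $k$-sparse vectors the same argument gives $\widetilde O(\sqrt k\,S/\kappa)$.

*Remark 1.1 (Strength of the privacy guarantee).* Every $\epsilon$-differentially private mechanism is $\epsilon$-KL-private. In the other direction, $\kappa$-KL-privacy bounds the total variation distance by $\kappa/2$. It also implies $(\epsilon,\kappa^2/\epsilon)$-differential privacy, because $\sum_h(p(h)-e^\epsilon q(h))_+\le J(p,q)/\epsilon$. It does not give a negligible $\delta$. **We have not proved Theorems 1.1 and 1.2 under $(\epsilon,\delta)$-privacy with negligible $\delta$.** We obtain that guarantee in the following two settings.

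**Theorem 1.3.** *Let $0<\epsilon\le1$ and $0<\alpha,\delta\le1/2$, and let $C$ be a sufficiently large constant.*

*(a) Suppose $\mathcal R_T(\mathcal F)\le G\sqrt T$ for all $T$. Each of $N$ users holds $k\ge CG^2/\alpha^2$ functions, all drawn i.i.d. from a distribution $P$ on $\mathcal F$. If*

$$N\ge\frac C\epsilon\left(\frac{G^2\log|H|}{\alpha^2k}+\log\frac1{\epsilon\delta}\right),$$

*then a user-level $(\epsilon,\delta)$-differentially private algorithm maximizes $\mathbb E_{f\sim P}f(h)$ to within $\alpha$, with probability at least $0.9$.*

*(b) Suppose each of $n$ individuals holds a symmetric $d\times d$ matrix whose absolute row sums are at most $1$, and $n$ is public. If $n\ge\widetilde O(\sqrt d/(\alpha^3\epsilon))$, then a polynomial-time $(\epsilon,\delta)$-differentially private algorithm releases their mean to spectral error $\alpha$, with probability at least $0.9$.*

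The matrix released in (b) determines a $2\alpha$-optimal point of every feasible set of unit vectors.

The law also has a metric form. A metric space $(X,\mathsf d)$ has *Markov type 2 with constant $\mathsf M\ge 1$* if every stationary reversible finite Markov chain, mapped into $X$, satisfies $\mathbb E\,\mathsf d(Z_t,Z_0)^2\le\mathsf M^2t\,\mathbb E\,\mathsf d(Z_1,Z_0)^2$ (Ball, 1992).

**Theorem 1.4.** *Let $X$ have Markov type 2 with constant $\mathsf M$, and let $\Delta>0$. Every subset of $X$ with $n\ge2$ points has a random partition into parts of diameter at most $\Delta$ that separates each pair $x,y$ with probability $O(\mathsf M\sqrt{\log n})\cdot\mathsf d(x,y)/\Delta$.*

For $2\le p<\infty$, both $L_p$ and the Schatten $p$-class have $\mathsf M=O(\sqrt p)$ (Ball et al., 1994; Naor et al., 2006). Their separation parameter is therefore $O(\sqrt{p\log n})$.

**Comparison with prior work.** In the setting of Theorem 1.2, the exponential mechanism has error $O(S\log|H|/\epsilon)$. The Gaussian mechanism has error $\widetilde O(S\sqrt{d\log|H|}/\epsilon)$. Both are $\widetilde O(Sd/\epsilon)$ on the hypercube, and we know of no earlier improvement for general $H$, even under KL-privacy. On the sphere, Theorem 1.2 matches the error of Anonymous (2027), whose algorithm is efficient and has the stronger privacy guarantee.

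For Theorem 1.3(a), applying the user-level reduction of Ghazi et al. (2023) to the exponential mechanism requires about $\log|H|/(\alpha\sqrt k)$ users at constant $\epsilon$. Our bound decays as $1/k$. For Theorem 1.4, the best earlier bound for $L_p$ known to us is $O(p^2\sqrt{\log n})$ (Naor & Ren, 2025).

### 1.1 Our technique

The exponential mechanism outputs a sample from the distribution $\pi$ that maximizes $\langle\theta,\pi\rangle+\mathrm{Ent}(\pi)/\beta$. If adding $f$ changes this distribution to $\pi'$, then

$$J(\pi,\pi')\le\beta\,\langle f,\pi'-\pi\rangle. \tag{2}$$

The right side only measures the change in one expected score. That change can be large, because a small tilt can move all the mass from one group of candidates to another.

We add a second regularizer that prevents such jumps. It is a nonlinear function of the distribution, so it cannot be absorbed into a prior on $H$. For quadratic scores it is the von Neumann entropy of $\mathbb E_\pi hh^\top$.

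Inequality (2) survives this addition, and the two regularizers contribute separate factors. Suppose each may cost error $E$. The entropy allows $\beta=\log|H|/E$. The second regularizer ensures $\langle f,\pi'-\pi\rangle=O(G^2/E)$. Hence $J=O(G^2\log|H|/E^2)$, which is the square-root law. For a general class, we obtain the second regularizer by averaging the value functions of the online game over its horizon.

In a metric space there is no linear structure to regularize. We use duality to reduce to a weighted graph, and output the result of a random walk on it. Markov type limits the distance the walk travels, and entropy limits how much it reveals about its start.

### 1.2 Related work

**Square-root bounds.** For linear scores on a Euclidean ball, Gaussian noise gives error of order $\sqrt{\log|H|}$, as in the projection mechanism of Nikolov et al. (2013). The closest precedent for general norms is Gopi et al. (2023). For convex problems, they bound the error by the square root of the dimension times the range of a regularizer. Their guarantee is full approximate privacy. It requires convexity and depends on the ambient dimension, which is of order $d^2$ for matrices.

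**Privacy and online learning.** Privacy measured in KL divergence was studied by Barber & Duchi (2014), and as a stability notion by Bassily et al. (2016). For Boolean classes, online learnability implies private learnability with no dependence on $|H|$ (Bun et al., 2020; Moran & Yan, 2026). For real-valued selection, the lower bound in Theorem 1.1 shows that a dependence on $|H|$ is necessary.

**Tools.** Our value functions are the sequential Rademacher relaxations of Rakhlin et al. (2012). Obtaining smoothness from a martingale inequality goes back to Pisier (1975). The lower bound is the standard fingerprinting argument (Bun et al., 2014; Dwork et al., 2015). The use of entropy growth to compare random walks from adjacent points follows Erschler & Karlsson (2010) and Benjamini et al. (2015).

## 2 Preliminaries

**Notation.** Logarithms are natural. We write $\mathcal P(H)$ for the probability simplex and $\mathrm{Ent}$ for Shannon entropy. Let $\overline{\mathcal F}=\mathrm{conv}(\mathcal F\cup-\mathcal F)$. For a function $V$ on $\mathbb R^H$, define

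$$\partial^2_fV(\theta)=V(\theta+f)+V(\theta-f)-2V(\theta).$$

If $V$ is convex, this expression is convex and even in $f$. An upper bound over $\mathcal F$ therefore extends to $\overline{\mathcal F}$.

**Differential privacy.** Inputs to (1) are neighbors if they differ by adding or removing one function. In Theorem 1.3, neighbors differ by replacing one user's data. A mechanism is $(\epsilon,\delta)$-differentially private if its output laws on neighbors satisfy $p(O)\le e^\epsilon q(O)+\delta$ for every event $O$.

**Matrix entropy.** For a positive semidefinite matrix $X$ of trace one, let $\mathsf S(X)=-\mathrm{Tr}(X\log X)\in[0,\log d]$. By the quantum Pinsker inequality, $\mathsf S$ is 1-strongly concave in trace norm. Dually, $\log\mathrm{Tr}\exp$ is 1-smooth in spectral norm.

## 3 Selection with a Smooth Potential

We first isolate the property that the second regularizer must have.

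**Definition 3.1.** An *$(a,c)$-potential* for $\mathcal F$ is a convex function $V:\mathbb R^H\to\mathbb R$ such that, for all $\theta$ and all $f\in\mathcal F$,

$$\max\theta\le V(\theta)\le\max\theta+a,\qquad \partial_f^2V(\theta)\le c.$$

Let $R(\pi)=\sup_\theta\{\langle\theta,\pi\rangle-V(\theta)\}$ be the conjugate of $V$. The first condition implies that $R=+\infty$ outside $\mathcal P(H)$ and that $-a\le R\le0$ on $\mathcal P(H)$. By Fenchel duality, $V(\theta)=\max_{\pi\in\mathcal P(H)}\{\langle\theta,\pi\rangle-R(\pi)\}$.

---

**Algorithm 1** Doubly Regularized Selection

1. **Input:** scores $\theta$, an $(a,c)$-potential with conjugate $R$, and $\beta>0$.
2. Let $\pi_\theta$ maximize $\Psi_\theta(\pi)=\langle\theta,\pi\rangle-R(\pi)+\mathrm{Ent}(\pi)/\beta$ over $\mathcal P(H)$.
3. **Output** $h\sim\pi_\theta$.

---

The objective is upper semicontinuous and strictly concave, so $\pi_\theta$ exists and is unique. Write $W(\theta)=\Psi_\theta(\pi_\theta)$. The function $W$ is convex, and $\pi_\theta$ is a subgradient of $W$ at $\theta$.

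**Theorem 3.1.** *Algorithm 1 has expected error at most $a+\log|H|/\beta$. For all $\theta\in\mathbb R^H$ and $f\in\overline{\mathcal F}$,*

$$J(\pi_\theta,\pi_{\theta+f})\le2\beta c.$$

The proof uses one lemma for each regularizer.

**Lemma 3.1.** *For all $\pi\in\mathcal P(H)$, we have $\mathrm{KL}(\pi\|\pi_\theta)\le\beta\,(W(\theta)-\Psi_\theta(\pi))$.*

*Proof.* Write $\Psi_\theta=g+\mathrm{Ent}/\beta$, where $g$ is concave and bounded on $\mathcal P(H)$. Let $\pi_s=(1-s)\pi_\theta+s\pi$. Optimality of $\pi_\theta$ and concavity of $g$ give

$$g(\pi)-g(\pi_\theta)\le-\frac{\mathrm{Ent}(\pi_s)-\mathrm{Ent}(\pi_\theta)}{\beta s}.$$

If $\pi_\theta$ had a zero coordinate, then for uniform $\pi$ the right side would tend to $-\infty$ as $s\to0$. So $\pi_\theta$ has full support. Letting $s\to0$ for a general $\pi$ gives

$$\beta\,(\Psi_\theta(\pi)-W(\theta))\le\mathrm{Ent}(\pi)-\mathrm{Ent}(\pi_\theta)-\langle\nabla\mathrm{Ent}(\pi_\theta),\pi-\pi_\theta\rangle=-\mathrm{KL}(\pi\|\pi_\theta).\qquad\square$$

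**Lemma 3.2.** *For all $\theta$ and all $f\in\overline{\mathcal F}$, we have $\partial^2_fW(\theta)\le c$.*

*Proof.* Let $\Lambda(\xi)=\beta^{-1}\log\sum_he^{\beta\xi(h)}$, so that $\mathrm{Ent}(\pi)/\beta=\inf_\xi\{\Lambda(\xi)-\langle\xi,\pi\rangle\}$. By Sion's minimax theorem,

$$W(\theta)=\inf_\xi\{V(\theta-\xi)+\Lambda(\xi)\}.$$

Using the same $\xi$ at $\theta+f$ and at $\theta-f$ gives

$$W(\theta+f)+W(\theta-f)\le2\,(V(\theta-\xi)+\Lambda(\xi))+c.$$

Now take the infimum over $\xi$. $\square$

*Proof of Theorem 3.1.* **Utility.** Evaluating $\Psi_\theta$ at a point mass on a maximizer gives $W(\theta)\ge\max\theta$. On the other hand, $W(\theta)\le\langle\theta,\pi_\theta\rangle+a+\log|H|/\beta$.

**Privacy.** Let $\pi=\pi_\theta$ and $\pi'=\pi_{\theta+f}$. Apply Lemma 3.1 at $\theta$ with $\pi'$, and at $\theta+f$ with $\pi$. When the two inequalities are added, the regularizers cancel and we obtain (2). The subgradient inequalities give

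$$\langle f,\pi'\rangle\le W(\theta+2f)-W(\theta+f),\qquad\langle f,\pi\rangle\ge W(\theta)-W(\theta-f).$$

By Lemma 3.2, $\langle f,\pi'-\pi\rangle\le\partial_f^2W(\theta+f)+\partial_f^2W(\theta)\le2c$. $\square$

## 4 Smooth Potentials via Online Learning

### 4.1 General classes

**Lemma 4.1.** *For every integer $T\ge1$, the class $\mathcal F$ has an $(\mathcal R_T,\,2\mathcal R_T/T)$-potential, where $\mathcal R_T=\mathcal R_T(\mathcal F)$.*

*Proof.* Define

$$V_0(\theta)=\max\theta,\qquad V_{t+1}(\theta)=\sup_{f\in\mathcal F}\frac{V_t(\theta+f)+V_t(\theta-f)}2.$$

Each $V_t$ is convex, and therefore $V_{t+1}\ge V_t$. Unrolling the recursion shows that $V_T(\theta)$ is the supremum of $\mathbb E\max(\theta+\sum_{t\le T}\sigma_tf_t)$ over adaptive choices of the $f_t$. Hence $V_0\le V_t\le V_0+\mathcal R_T$ for all $t\le T$.

Let $V=\frac1T\sum_{t=0}^{T-1}V_t$. It is convex and lies between $V_0$ and $V_0+\mathcal R_T$. For $f\in\mathcal F$, the recursion gives $\partial_f^2V_t\le2(V_{t+1}-V_t)$. These bounds telescope to

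$$\partial_f^2V\le\frac{2(V_T-V_0)}T\le\frac{2\mathcal R_T}T.\qquad\square$$

### 4.2 Quadratic scores

Let $H$ consist of unit vectors, and let $X_\pi=\sum_h\pi(h)\,hh^\top$.

**Lemma 4.2.** *For every $\tau>0$, the function $V(\theta)=\max_\pi\{\langle\theta,\pi\rangle+\tau\,\mathsf S(X_\pi)\}$ is a $(\tau\log d,\,1/\tau)$-potential for the class $\{h\mapsto h^\top Ah:\|A\|\le1\}$. Its conjugate on $\mathcal P(H)$ is $R(\pi)=-\tau\,\mathsf S(X_\pi)$.*

*Proof.* The function $\pi\mapsto\mathsf S(X_\pi)$ is continuous and concave, with values in $[0,\log d]$. This gives the first condition of Definition 3.1 and identifies the conjugate.

Let $\pi_0$ attain $V(\theta)$. By strong concavity, every $\pi$ satisfies

$$\langle\theta,\pi\rangle+\tau\,\mathsf S(X_\pi)\le V(\theta)-\frac\tau2\|X_\pi-X_{\pi_0}\|_1^2.$$

For $f(h)=h^\top Ah$ with $\|A\|\le1$, we have $|\langle f,\pi-\pi_0\rangle|\le\|X_\pi-X_{\pi_0}\|_1$. Since $x-\tau x^2/2\le1/(2\tau)$, it follows that

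$$V(\theta\pm f)\le V(\theta)\pm\langle f,\pi_0\rangle+\frac1{2\tau}.$$

Adding the two inequalities gives $\partial_f^2V\le1/\tau$. $\square$

## 5 Proofs of Theorems 1.1 and 1.2

*Proof of Theorem 1.1.* **Upper bound.** If $\mathcal R_T=0$, every $f\in\mathcal F$ is constant on $H$ and a fixed output is optimal. Otherwise, run Algorithm 1 with the potential of Lemma 4.1 and $\beta=\kappa^2T/(4\mathcal R_T)$. Then $2\beta c=\kappa^2$, so the algorithm is $\kappa$-KL-private. Its expected error is at most

$$\mathcal R_T+\frac{4\log|H|}{\kappa^2T}\,\mathcal R_T\le2\mathcal R_T.$$

The second bound follows from $\sqrt T\le2.5\sqrt{\log|H|}/\kappa$.

**Lower bound.** Let $H=\{\pm1\}^{b\times p}$, and write $h_j$ for the $j$-th row of $h$. Let $\mathcal F$ consist of the functions $f_{j,x}(h)=\langle x,h_j\rangle/p$ for $j\in[b]$ and $x\in\{\pm1\}^p$. The coefficient vector of $\sum_{t\le T}\sigma_tf_t$ has $bp$ coordinates and expected squared Euclidean norm $T/p$. By Cauchy–Schwarz, $\mathcal R_T\le\sqrt{bT}$.

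Set $q=\lfloor\sqrt p/(10\kappa)\rfloor\ge1$. For each $j$, draw $\mu_j$ uniformly from $[-1,1]^p$. Then draw $x_{j,1},\dots,x_{j,q}\in\{\pm1\}^p$ with independent coordinates and mean $\mu_j$. Run the mechanism on the $bq$ functions $f_{j,x_{j,i}}$, and let $Z_{j,i}=\langle h_j,x_{j,i}-\mu_j\rangle$.

Consider one entry of $h$, with corresponding parameter $\mu\in[-1,1]$ and samples $x_1,\dots,x_q\in\{\pm1\}$. Let $g(\mu)$ be its conditional mean given $\mu$. Its conditional correlation with $\sum_i(x_i-\mu)$ equals $(1-\mu^2)g'(\mu)$. Integration by parts gives $\mathbb E(1-\mu^2)g'(\mu)=2\,\mathbb E\,\mu g(\mu)$. Summing over row $j$,

$$\sum_i\mathbb EZ_{j,i}=2\,\mathbb E\langle\mu_j,h_j\rangle. \tag{3}$$

If the mechanism is run without individual $(j,i)$, Hoeffding's lemma gives $\mathbb Ee^{\lambda Z_{j,i}}\le e^{\lambda^2p/2}$. Restoring that individual changes the joint law of parameters, data and output by at most $\kappa^2$ in KL divergence. The Donsker–Varadhan inequality then gives

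$$\mathbb EZ_{j,i}\le\inf_{\lambda>0}\left(\frac{\kappa^2}\lambda+\frac{\lambda p}2\right)=\kappa\sqrt{2p}.$$

By (3), the expected score obtained from row $j$ is

$$\frac{q+2}{2p}\sum_i\mathbb EZ_{j,i}\le\frac{3q^2\kappa}{\sqrt{2p}}\le\frac q4.$$

The choice $h_j=\mathrm{sign}(\mu_j)$ has expected score $q/2$. The expected error is therefore at least $bq/4\ge b\sqrt p/(80\kappa)$, as required. $\square$

*Proof of Theorem 1.2.* Rescale so that $S=1$, and let $\theta(h)=h^\top Ah$. Run Algorithm 1 with the potential of Lemma 4.2 and

$$\tau=\frac1\kappa\sqrt{\frac{2\log|H|}{\log d}},\qquad\beta=\frac{\kappa^2\tau}2.$$

Theorem 3.1 gives $J\le\kappa^2$ on neighbors. The expected error is at most $\tau\log d+2\log|H|/(\kappa^2\tau)=2\sqrt{2\log d\,\log|H|}/\kappa$. $\square$

## A Proof of Theorem 1.3

### A.1 Users with many samples

We combine Algorithm 1 with correlated sampling, in the manner of Ghazi et al. (2021). We also use the choosing mechanism (Bun et al., 2015). If each of $N$ users holds a list of at most $\ell$ items, this $(\epsilon,\delta)$-differentially private mechanism finds, with probability $0.99$, an item whose count is within $O(\epsilon^{-1}\log(N\ell/(\epsilon\delta)))$ of the largest count.

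**Parameters.** Fix a small constant $c_0$, and take $C$ large in terms of $c_0$. Set $T=\lfloor(c_0\alpha k/G)^2\rfloor\ge1$ and $\beta=\log|H|/(c_0\alpha k)$. Lemma 4.1 gives a potential with $a=c_0\alpha k$ and $c=4G^2/(c_0\alpha k)$.

Let $\theta$ be the sum of one user's functions, and let $\bar\theta=\mathbb E\theta$. By Theorem 3.1, a sample from $\pi_{\bar\theta}$ has expected error at most $2c_0\alpha k$ for $\bar\theta$.

**Each user's distribution is close to $\pi_{\bar\theta}$.** Let $f,f'\sim P$ be independent, and let $g=(f-f')/2\in\overline{\mathcal F}$. Lemma 3.2 implies $\partial_{2g}^2W\le4c$. By Jensen's inequality and the symmetry of $g$, for each fixed $x$,

$$\mathbb E\,W(x+f-\mathbb Ef)\le\mathbb E\,W(x+2g)\le W(x)+2c.$$

Applying this $k$ times gives $\mathbb EW(\theta)\le W(\bar\theta)+2ck$. Since $\mathbb E\Psi_\theta(\pi_{\bar\theta})=W(\bar\theta)$, Lemma 3.1 yields

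$$\mathbb E\,\mathrm{KL}(\pi_{\bar\theta}\|\pi_\theta)\le2\beta ck=\frac{8G^2\log|H|}{c_0^2\alpha^2k}=:K_0. \tag{4}$$

**Algorithm.** Let $K=10^4(K_0+1)$. Draw public independent standard exponential variables $E_h$ for $h\in H$. A user with scores $\theta$ lists every $h$ such that

$$E_h\le e^K\pi_\theta(h)\qquad\text{and}\qquad\theta(h)\ge\max\theta-\alpha k/2.$$

Any list longer than $\ell=10^3e^K$ is replaced by the empty list. We then run the choosing mechanism. This is private for every input and every value of the $E_h$.

**Utility.** Let $h^*$ minimize $E_h/\pi_{\bar\theta}(h)$. Then $h^*$ has law $\pi_{\bar\theta}$, and the minimum value is a standard exponential variable. Both are independent of the users' data. Call a user *good* if the following hold.

1. $E_{h^*}/\pi_{\bar\theta}(h^*)\le e^{K/2}$.
2. $\pi_{\bar\theta}(h^*)/\pi_\theta(h^*)\le e^{K/2}$.
3. $\bar\theta(h^*)\ge\max\bar\theta-\alpha k/4$.
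4. $\max(\theta-\bar\theta)-\min(\theta-\bar\theta)\le\alpha k/4$.
5. The user's list has at most $\ell$ items.

Each condition fails with probability at most $0.002$, by Markov's inequality. For (2), we use (4) and the bound $\mathbb E_p(\log(p/q))_+\le\mathrm{KL}(p\|q)+1$. For (3), we take $c_0$ small. For (4), symmetrization bounds the expectation of the left side by $4G\sqrt k$, and $k\ge CG^2/\alpha^2$. For (5), the expected list size is at most $e^K$.

It follows that, with probability at least $0.95$, at least $0.8N$ users are good. Every good user lists $h^*$. By the assumption on $N$, the choosing mechanism returns an item with count above $0.2N$, except with probability $0.01$. Some good user lists this item, so by condition (4) its error for $\bar\theta$ is at most $3\alpha k/4$. Dividing by $k$ proves part (a). $\square$

### A.2 Matrices with bounded absolute row sums

Sketches of a matrix-valued gradient were used for graph sparsification by Lee & Sun (2017), and for private cut release by Eliáš et al. (2020). We apply the same idea under spectral-norm sensitivity.

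Let $\mathcal K$ be the polytope of symmetric matrices with absolute row sums at most one. Its elements have spectral norm at most one. Let $\bar A\in\mathcal K$ be the mean of the input. Write $D(Z)=\mathrm{diag}(Z,-Z)$, let $\eta=4\log(2d)/\alpha$, and define

$$\phi(Z)=\frac1\eta\log\mathrm{Tr}\,e^{\eta D(Z-\bar A)},\qquad Y(Z)=\frac{e^{\eta D(Z-\bar A)}}{\mathrm{Tr}\,e^{\eta D(Z-\bar A)}}.$$

Then $\|Z-\bar A\|\le\phi(Z)$ and $\phi(\bar A)=\alpha/4$. The function $\phi$ is convex and $\eta$-smooth, and $\langle\nabla\phi(Z),B\rangle=\langle Y(Z),D(B)\rangle$.

**Algorithm.** Set $T=\lceil32\eta/\alpha\rceil$, $r=\lceil C\alpha^{-2}\log(dT/\delta)\rceil$ and $Z_0=0$. For $t=0,\dots,T-1$:

1. Draw independent standard Gaussian $2d\times r$ matrices $\Gamma$ and $\Xi$. Release $\Gamma$ and $Q=Y(Z_t)^{1/2}\Gamma+\Xi/\sqrt{2d}$.
2. By linear programming, find $B_t\in\mathcal K$ minimizing $\langle QQ^\top/r,D(B)\rangle$.
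3. Set $Z_{t+1}=(1-s_t)Z_t+s_tB_t$, where $s_t=2/(t+2)$.

Output $Z_T$.

**Privacy.** Fix the transcript, and let $Y,Y'$ be the matrices for two neighboring inputs. Their exponents differ by at most $2\eta/n$ in spectral norm. Squared Hellinger distance is at most relative entropy, which is a Bregman divergence of $\log\mathrm{Tr}\exp$. Hence

$$\|Y^{1/2}-Y'^{1/2}\|_F^2\le\mathrm{Tr}\,Y(\log Y-\log Y')\le2\eta^2/n^2.$$

By Gaussian concentration, $\|(Y^{1/2}-Y'^{1/2})\Gamma\|_F=O(\eta\sqrt r/n)$, except with probability $\delta/(10T)$ over the fresh matrix $\Gamma$. Adaptive composition of $T$ Gaussian mechanisms then gives $(\epsilon,\delta)$-privacy once

$$n\ge\frac{C\eta\sqrt{drT\log(2/\delta)}}\epsilon=\widetilde O\!\left(\frac{\sqrt d}{\alpha^3\epsilon}\right).$$

**Utility.** Given the past, the columns of $Q$ are independent centered Gaussians with covariance $\Sigma=Y(Z_t)+I/(2d)$, which has trace $2$. By Bernstein's inequality, with probability at least $0.9$, in every round and for all $u,v$,

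$$\left|(QQ^\top/r-\Sigma)_{uv}\right|\le\frac\alpha{32}(\Sigma_{uu}+\Sigma_{vv}).$$

For $B\in\mathcal K$, the matrix $D(B)$ has trace zero and absolute row sums at most one. Therefore $\langle QQ^\top/r,D(B)\rangle$ is within $\alpha/8$ of $\langle\nabla\phi(Z_t),B\rangle$, simultaneously for all $B\in\mathcal K$.

Let $e_t=\phi(Z_t)-\phi(\bar A)-\alpha/4$. Convexity and smoothness give $e_{t+1}\le(1-s_t)e_t+2\eta s_t^2$. By induction, $e_T\le8\eta/(T+2)\le\alpha/4$. Thus $\|Z_T-\bar A\|\le3\alpha/4$, which proves part (b). $\square$

## B Proof of Theorem 1.4

We first prove a square-root law for selecting a nearest neighbor.

**Lemma B.1.** *Let $X$ have Markov type 2 with constant $\mathsf M$. Let $H\subseteq\mathcal Z\subseteq X$ be finite with $|H|=n\ge2$, and let $r>0$. There are distributions $(\pi_x)_{x\in\mathcal Z}$ on $H$ such that, for all $x,y\in\mathcal Z$,*

$$\mathbb E_{h\sim\pi_x}\mathsf d(x,h)\le\mathsf d(x,H)+r,\qquad J(\pi_x,\pi_y)\le\frac{216\,\mathsf M^2\log n}{r^2}\,\mathsf d(x,y)^2.$$

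*Proof.* Let $t=r^2/(36\mathsf M^2)$. For a family $\pi=(\pi_x)$, define

$$U_x=\frac{\mathbb E_{\pi_x}\mathsf d(x,h)-\mathsf d(x,H)}{\mathsf M\sqrt t},\qquad Q_{xy}=\frac{t\,J(\pi_x,\pi_y)}{\mathsf d(x,y)^2\log n}\quad(x\ne y).$$

We must make all these quantities at most $6$. They are nonnegative, convex and lower semicontinuous on a compact convex set. By the separation theorem, it suffices to prove the following. For any positive weights $\nu_x$ on points and $w_{xy}$ on unordered pairs, with total weight one, some family satisfies

$$\sum_x\nu_xU_x+\sum_{\{x,y\}}w_{xy}Q_{xy}\le6.$$

Let $\mu_x=\nu_x+\sum_yw_{xy}$, so that $\sum_x\mu_x\le2$. Consider the continuous-time chain $(Z_s)$ on $\mathcal Z$ that jumps from $x$ to $y$ at rate $w_{xy}/(\mu_x\mathsf d(x,y)^2)$. It is reversible with respect to $\mu$. Fix a nearest-point map from $\mathcal Z$ to $H$, and let $\pi_x^s$ be the law of the image of $Z_s$ given $Z_0=x$.

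**Error.** Apply Markov type to the chain sampled at intervals $s/j$, and let $j\to\infty$. This gives

$$\sum_x\mu_x\,\mathbb E_x\mathsf d(x,Z_s)^2\le2\mathsf M^2s.$$

The point of $H$ nearest to $Z_s$ is within $\mathsf d(x,H)+2\mathsf d(x,Z_s)$ of $x$. By Cauchy–Schwarz, $\sum_x\nu_xU_x\le4$ for every $s\le t$.

**Divergence.** Let $\mathcal E(s)=\sum_x\mu_x\mathrm{Ent}(\pi_x^s)$, which lies in $[0,2\log n]$. For $s>0$ every $\pi_x^s$ has full support. The backward equation and reversibility give

$$\mathcal E'(s)=\sum_{\{x,y\}}\frac{w_{xy}}{\mathsf d(x,y)^2}\,J(\pi_x^s,\pi_y^s).$$

By the mean value theorem, $\mathcal E'(s)\le2\log n/t$ for some $s\in(0,t)$. At that time $\sum w_{xy}Q_{xy}\le2$. Together with the error bound, this proves the lemma. $\square$

*Proof of Theorem 1.4.* Apply Lemma B.1 with $H=\mathcal Z$ equal to the given set and $r=\Delta/4$. Define

$$\rho_x(h)=\pi_x(h)\left(1-\frac{2\,\mathsf d(x,h)}\Delta\right)_+.$$

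Then $\rho_x$ is supported within distance $\Delta/2$ of $x$ and has mass at least $1/2$. By Pinsker's inequality,

$$\|\rho_x-\rho_y\|_1\le\sqrt{J(\pi_x,\pi_y)}+\frac{2\,\mathsf d(x,y)}\Delta\le\left(60\,\mathsf M\sqrt{\log n}+2\right)\frac{\mathsf d(x,y)}\Delta.$$

We now use the rounding of Kleinberg & Tardos (2002). Draw an infinite sequence of independent uniform pairs $(h,u)\in H\times[0,1]$. Assign $x$ to the center $h$ of the first pair with $u<\rho_x(h)$. Points assigned to the same center form a set of diameter at most $\Delta$. The points $x$ and $y$ are separated only if the first pair accepted by either one is not accepted by both. This has probability

$$\frac{\|\rho_x-\rho_y\|_1}{\|\max(\rho_x,\rho_y)\|_1}\le2\,\|\rho_x-\rho_y\|_1,$$

which proves the theorem. $\square$
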